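# Retraining on Random Subsets as One Convex Program: Datamodels and the Malzahn–Opper Equations in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Datamodels, data valuation, bagging and the bootstrap all ask how a model behaves when it is retrained on a random reweighting of a fixed dataset. When the number of parameters $p$ is comparable to the sample size $n$, a typical reweighting moves the model far from the original fit, and the usual remedy is to retrain many times. In 2003, Malzahn and Opper used the replica method to propose equations that replace these retrainings. To our knowledge, the equations have had no rigorous justification for non-quadratic losses.

We give one for ridge-regularized generalized linear models with smooth convex losses. On every dataset, any solution of the equations yields the minimizer of a single strongly convex program, which projected gradient descent solves at a linear rate. For independent features that satisfy a Poincaré inequality, and for arbitrary labels, this minimizer gives the mean and covariance of the retrained model and the best linear datamodel. The relative error is $n^{-1/2}$ up to logarithmic factors in non-degenerate problems. We also obtain the law of the retrained predictions, the variance that no linear datamodel can explain, and a formula for Data Shapley values.

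## 1. Introduction

### 1.1 Background and literature review

Many tools for understanding a trained model are averages over retrainings. Let $x_1,\dots,x_n\in\mathbb R^p$ be features and let $\ell_i=\ell(y_i,\cdot)$ be the corresponding losses. For nonnegative weights $\mathbf w=(w_1,\dots,w_n)$, put

$$
\beta=\beta(\mathbf w):=\arg\min_{b\in\mathbb R^p}\ \sum_{i=1}^n w_i\,\ell_i(x_i^\top b)+\frac\lambda2\|b\|^2 . \tag{1}
$$

The weights are i.i.d. with mean $\bar w$ and variance $\nu^2>0$. Bernoulli weights give subsampling, and Poisson weights give the Poisson bootstrap. We write $\langle\cdot\rangle$ for the average over $\mathbf w$ **with the data held fixed**, and define

$$
m=\langle\beta\rangle,\qquad \Sigma=\langle(\beta-m)(\beta-m)^\top\rangle,\qquad b_i=\nu^{-2}\langle\beta\,(w_i-\bar w)\rangle,\qquad B=(b_1,\dots,b_n).
$$

Here $m$ is the bagged estimator (Breiman, 1996) and $\Sigma$ is the resampling covariance. The best affine predictor of $x_0^\top\beta$ from $\mathbf w$ is $x_0^\top m+\sum_i x_0^\top b_i(w_i-\bar w)$. This is the *linear datamodel* of Ilyas et al. (2022). Averages of the same kind define subsampled influence (Feldman and Zhang, 2020), Banzhaf values (Wang and Jia, 2023) and Data Shapley values (Ghorbani and Zou, 2019).

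These quantities are usually estimated from thousands of retrained models. We study two questions.

$\mathcal Q_1$: When $p$ is proportional to $n$, can $m$, $\Sigma$ and $B$ be computed to vanishing relative error without retraining?

$\mathcal Q_2$: In that regime, how much of the effect of retraining does the best linear datamodel capture?

Influence functions (Koh and Liang, 2017) avoid retraining by expanding around the full fit. In high dimensions, a Newton step with a leverage correction predicts the effect of deleting one point (Rahnama Rad and Maleki, 2020; Zou et al., 2025). Cui (2026) gives the limiting distribution of such single-point effects. For $k$ deletions, Rubinstein and Hopkins (2026) prove sharp error rates in logistic regression when $k,p\ll\sqrt n$. In our problem both $k$ and $p$ are of order $n$. TRAK (Park et al., 2023) averages influence estimates over an ensemble of retrained models. Saunshi et al. (2023) express the answer to $\mathcal Q_2$ through noise stability, which they estimate by retraining.

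Another line of work finds limits of scalar summaries of resampled estimators, such as risks and average variances (El Karoui and Purdom, 2018; Clarté et al., 2024; Koriyama et al., 2024). These limits do not provide $m$, $\Sigma$ or $B$ for the dataset at hand. For the squared loss, $m$ is known to be asymptotically equivalent to a ridge estimator with a larger penalty (Patil and Du, 2023).

The closest work is that of Malzahn and Opper (2003a,b). They combined the replica trick with the adaptive TAP approximation and obtained self-consistent equations for resampling averages on a given dataset. Obuchi and Kabashima (2019) and Takahashi and Kabashima (2020) developed message-passing versions. These derivations are heuristic and are supported by simulations. For general losses we know of no error bound, uniqueness theorem or provably convergent solver.

We supply all three. Theorem 2.1 identifies a convex program behind the equations. Theorem 2.2 proves that its solution is accurate, which answers $\mathcal Q_1$. Corollary 2.3 answers $\mathcal Q_2$.

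### 1.2 Notations

The matrix $X$ has rows $x_i^\top$, and $n\ge3$. We use $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. The subscript $/i$ marks an object computed without observation $i$, as in $\beta_{/i}$, $m_{/i}$ and $\Sigma_{/i}$.

The symbol $\mathsf E$ denotes expectation over a single generic weight $w$ and an independent $Z\sim\mathcal N(0,1)$, and $\|\cdot\|_2$ is the norm of $L^2(w,Z)$. In that space, $\Pi$ is the orthogonal projection onto $\{1,Z\}^\perp$. The symbol $\mathbb E$ denotes expectation over all randomness.

We write $\xi=\tilde O(a)$ if $(\mathbb E\|\xi/a\|^k)^{1/k}\le C(k\log n)^C$ for all $k\ge2$. The constant $C$ depends only on the constants in our assumptions and is uniform over indices. This implies $\|\xi\|\le a\,\mathrm{PolyLog}(n)$ with probability at least $1-n^{-10}$. The notation is preserved by sums, products, conditional expectations and maxima of polynomially many terms.

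## 2. Theoretical results

### 2.1 A convex program for retraining

We model the retrained parameter as $a_0+\sum_j a_j\eta_j$, with one standardized random variable $\eta_j$ for each observation. Observation $i$ sees the terms $j\ne i$ through a Gaussian variable, while its own term may depend on its weight. This suggests the *site problem*

$$
\varphi_i(\mu,r,\sigma)=\min\big\{\mathsf E[\,w\,\ell_i(\mu+\sigma Z+r\eta)\,]:\ \eta=\Pi\eta,\ \|\eta\|_2\le1\big\},\qquad r\ge0. \tag{2}
$$

A similar ball-constrained problem appears in the convex Gaussian min-max theorem (Thrampoulidis et al., 2015). For a minimizer $\eta$, write

$$
u=\mu+\sigma Z+r\eta,\qquad g=w\,\ell_i'(u),\qquad \bar g=\mathsf Eg,\qquad \alpha=\mathsf E[gZ],\qquad \tau=\|\Pi g\|_2 . \tag{3}
$$

Lemma A.1 shows that $\nabla\varphi_i=(\bar g,-\tau,\alpha)$, and that $\eta$ can be chosen with $\Pi g=-\tau\eta$. We always make this choice.

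For $\Theta=(a_0,a_1,\dots,a_n)\in\mathbb R^{p\times(n+1)}$, let $\sigma_i(\Theta)=\big(\sum_{j\ne 0,i}(x_i^\top a_j)^2\big)^{1/2}$. Our program is

$$
\min_\Theta\ F(\Theta):=\frac\lambda2\|\Theta\|_F^2+\sum_{i=1}^n\varphi_i\big(x_i^\top a_0,\ x_i^\top a_i,\ \sigma_i(\Theta)\big)\quad\text{subject to } x_i^\top a_i\ge0\ \ (1\le i\le n). \tag{4}
$$

Write its minimizer as $\hat\Theta=(\hat m,\hat A)$, with $\hat A=(\hat a_1,\dots,\hat a_n)$. Let $\hat\eta_i,\hat u_i,\hat g_i,\hat\tau_i$ be the site variables at $\hat\Theta$. We estimate $m$ by $\hat m$, $\Sigma$ by $\hat A\hat A^\top$, and $b_i$ by

$$
\hat b_i=\kappa_i\hat a_i/\nu,\qquad \kappa_i=\mathsf E[\hat\eta_i w]/\nu\in[-1,1]. \tag{5}
$$

We next state the self-consistent equations. Given $c_i\in\mathbb R$ and $s_i,q_i\ge0$, let $\gamma_i(z,w)$ be the unique solution of

$$
\gamma=w\,\ell_i'(c_i+z-q_i\gamma). \tag{6}
$$

Then set

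$$
g_i=\gamma_i(s_iZ,w),\quad \bar g_i=\mathsf Eg_i,\quad \tau_i=\|\Pi g_i\|_2,\quad \theta_i=\mathsf E\,\partial_z\gamma_i(s_iZ,w),\quad d_i=\frac{\theta_i}{1-q_i\theta_i}. \tag{7}
$$

Let $H=\lambda I+\sum_jd_jx_jx_j^\top$ and $H_{/i}=H-d_ix_ix_i^\top$. The equations for $(c_i,s_i,q_i)_{i\le n}$ are

$$
q_i=x_i^\top H_{/i}^{-1}x_i,\qquad c_i-q_i\bar g_i=-\frac{x_i^\top X^\top\bar g}{\lambda},\qquad s_i^2(1-q_i\theta_i)^2=\sum_{j\ne i}\tau_j^2\,(x_i^\top H_{/j}^{-1}x_j)^2 . \tag{8}
$$

These are the replica-symmetric TAP equations of Malzahn and Opper, written for (1) in our parametrization.

**Theorem 2.1.** Fix any dataset. Suppose that each $\ell_i$ is twice continuously differentiable, with $0\le w\ell_i''\le L$ for every possible weight $w$. Put $\Lambda=\lambda+L\|X\|^2$.

1. On the feasible set of (4), $F$ is $\lambda$-strongly convex and has a $\Lambda$-Lipschitz gradient.
2. Projected gradient descent with step $1/\Lambda$, started at $0$, satisfies $\|\Theta_t-\hat\Theta\|_F^2\le(1-\lambda/\Lambda)^t\|\hat\Theta\|_F^2$.
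3. Every solution of (8) gives the minimizer, through $\hat m=-X^\top\bar g/\lambda$ and $\hat a_j=\tau_jH_{/j}^{-1}x_j$. If $\sigma_i(\hat\Theta)>0$ for all $i$, then (8) has exactly one solution.

The proof is in Appendix A.

### 2.2 Accuracy in high dimensions

Throughout, $\lambda>0$ and $C_0\ge1$ are fixed. We first state our assumptions on the losses and the weights.

**Assumption A1.** Each $\ell_i$ is convex, $|\ell_i^{(k)}|\le C_0$ for $2\le k\le6$, and $\ell_i'(0)=\tilde O(1)$.

**Assumption A2.** The weights are independent of the data and lie in $[0,C_0\log n]$.

We may therefore take $L=C_0^2\log n$. Assumption A1 covers the logistic loss, and the squared loss with sub-exponential responses. Assumption A2 covers subsampling. It also covers Poisson(1) weights capped at $\log n$, where the cap changes the resample with probability smaller than any power of $n$.

Our assumptions on the data are as follows.

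**Assumption B1.** The pairs $(x_i,\ell_i)$ are independent, and $p\le C_0n$.

**Assumption B2.** We have $\|\mathbb Ex_i\|^2\le C_0/n$, and $\operatorname{Var}f(x_i)\le(C_0/n)\,\mathbb E\|\nabla f(x_i)\|^2$ for every locally Lipschitz $f$.

Assumption B2 holds if $\sqrt n\,x_i$ is a centered Gaussian vector whose covariance has bounded norm, or a centered Lipschitz image of such a vector. The observations need not be identically distributed. The label $y_i$ may depend on $x_i$ in any way.

Let $\varsigma=\min_i(x_i^\top\Sigma_{/i}x_i)^{1/2}$ be the smallest standard deviation of an out-of-bag prediction, and put

$$
\rho=\min\{1+\varsigma^{-1},\ n^{1/4}\}.
$$

**Theorem 2.2.** Under Assumptions A1, A2, B1 and B2, the following hold.

1. $\|\hat m-m\|=\tilde O(\rho)$ and $\|\hat A\hat A^\top-\Sigma\|_F=\tilde O(\rho^2)$.

2. $\nu\|\hat B-B\|_F=\tilde O(\rho)$.

3. If $|\partial_u^j\psi(u,w)|\le1$ for $0\le j\le4$, then
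$$\sum_{i=1}^n\big(\langle\psi(x_i^\top\beta,w_i)\rangle-\mathsf E\psi(\hat u_i,w)\big)^2=\tilde O(\rho^2).$$

4. Suppose also that $p\ge n/C_0$, $\operatorname{Cov}(x_i)\succeq I/(C_0n)$ and $\mathbb P(w=0)\ge1/C_0$. On the event $\|m\|^2\ge n/C_0$, outside an event of probability $O(n^{-10})$, we have $\rho\le\mathrm{PolyLog}(n)$ and $\|\Sigma\|_F\ge\sqrt n/\mathrm{PolyLog}(n)$. For Bernoulli weights we also have $\nu\|B\|_F\ge\sqrt n/\mathrm{PolyLog}(n)$.

The event in Part 4 says that the bagged predictions at fresh points are not vanishingly small. In that case the relative errors of $\hat m$, $\hat A\hat A^\top$ and, for subsampling, $\hat B$ are at most $n^{-1/2}\mathrm{PolyLog}(n)$.

**Corollary 2.3.** Under Assumptions A1, A2, B1 and B2, let $x_0$ be an independent test point that satisfies Assumption B2.

1. If $|\psi^{(j)}|\le1$ for $0\le j\le4$, then
$$\langle\psi(x_0^\top\beta)\rangle=\mathsf E\psi\big(x_0^\top\hat m+\|\hat A^\top x_0\|Z\big)+\tilde O(\rho/\sqrt n).$$

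2. The variance of $x_0^\top\beta$ under retraining is $\sum_i(x_0^\top\hat a_i)^2+\tilde O(\rho/\sqrt n)$. The mean squared error of the best linear datamodel is
$$\sum_i(x_0^\top\hat a_i)^2(1-\kappa_i^2)+\tilde O(\rho/\sqrt n).$$
The datamodel built from $(\hat m,\hat B)$ has a mean squared error that exceeds the best one by $\tilde O(\rho^2/n)$.

3. Let $\mathrm{Sh}_i$ be the Shapley value of observation $i$ in the game $S\mapsto x_0^\top\beta(\mathbf 1_S)$. Let $\hat b_i(\pi)$ be (5) for Bernoulli($\pi$) weights. Then
$$\sum_i\Big(\mathrm{Sh}_i-\int_0^1x_0^\top\hat b_i(\pi)\,d\pi\Big)^2=\tilde O(n^{-1/2}).$$

The proofs are in Appendix B.

**Remark 2.4.** Since $\rho\le n^{1/4}$, every error in Corollary 2.3 tends to zero without any non-degeneracy condition.

**Remark 2.5.** Under our assumptions $\Lambda=\tilde O(1)$, so polylogarithmically many gradient steps suffice. One step uses two matrix products of cost $O(n^2p)$, together with $n$ half-space projections and $n$ site problems. We count a site problem as a primitive operation, since it involves only the two scalar variables $w$ and $Z$. When $p\asymp n$, the matrix products cost as much as one Newton iteration for (1), up to a constant.

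**Remark 2.6.** Direct sampling needs far more work to reach this accuracy. Take Bernoulli(1/2) weights and suppose that $m$ is known. Estimate each $\nu b_i$ by averaging $(\beta-m)(w_i-\bar w)/\nu$ over $M$ retrainings. The total mean squared error is $(n\operatorname{tr}\Sigma-\nu^2\|B\|_F^2)/M\ge(n-1)\operatorname{tr}\Sigma/M$. In the setting of Part 4 of Theorem 2.2, matching Part 2 therefore takes about $n^2$ retrainings.

## 3. An example: ridge regression

Let $\ell_i(u)=\frac12(u-y_i)^2$ with Bernoulli($\pi$) weights, and consider a solution of (8). Then $\gamma_i(z,w)=w(c_i+z-y_i)/(1+q_i)$, which gives

$$
d_i=\frac{\pi}{1+(1-\pi)q_i},\qquad \bar g_i=d_i(x_i^\top\hat m-y_i),\qquad \Pi g_i=\frac{(w-\pi)(c_i-y_i+s_iZ)}{1+q_i}.
$$

Thus $\hat m$ is the ridge estimator with observation weights $d_i$. Whenever $\tau_i>0$, we also get

$$
\hat b_i=\frac{d_i}{\pi}H_{/i}^{-1}x_i\,(y_i-x_i^\top\hat m),\qquad \kappa_i^2=\frac{(c_i-y_i)^2}{(c_i-y_i)^2+s_i^2}.
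$$

The datamodel coefficient is $1/\pi$ times the exact leave-one-out influence in the *reweighted* regression. The linear share $\kappa_i^2$ is the predicted out-of-bag squared error of the ensemble divided by that of a single model. Hence the linear datamodel is accurate to the extent that bagging fails to reduce the out-of-bag error.

## 4. Concluding remarks

For smooth generalized linear models with $p$ proportional to $n$, one convex program determines the effect of retraining on random subsets. It justifies the Malzahn–Opper equations, and it computes the best linear datamodel together with its error.

Our accuracy theorem uses a ridge penalty, smooth losses, independent weights and nearly centered features. It does not cover the support vector machine or the Lasso, to which the replica equations have also been applied. The results are theoretical, and we report no experiments.

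## Appendix A. Proof of Theorem 2.1

**Lemma A.1.** Let $v=(\mu,r,\sigma)$ with $r\ge0$.

1. There is a feasible $\eta$ in (2) with $\Pi g=-\tau\eta$, and every such $\eta$ is a minimizer.
2. If $g$ and $g'$ arise in this way at $v$ and $v'$, then $\|g-g'\|_2\le L\|v-v'\|$.
3. The function $\varphi_i$ is convex, with $L$-Lipschitz gradient $(\bar g,-\tau,\alpha)$. For $\sigma\ge0$ we have $0\le\alpha\le L\sigma$.

*Proof.* The objective in (2) is convex and continuous on a weakly compact ball, so it has a minimizer. If $r>0$, first-order optimality says that this minimizer also minimizes $\eta'\mapsto\mathsf E[g\eta']$ over the ball. Hence $\Pi g=-\tau\eta$. If $r=0$, then $g$ does not depend on $\eta$. We take $\eta=-\Pi g/\tau$, or $\eta=0$ when $\tau=0$.

Now suppose that $\Pi g=-\tau\eta$, so that $\mathsf E[g\eta]=-\tau$. For any feasible $u'=\mu'+\sigma'Z+r'\eta'$, convexity gives

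$$
\mathsf E[w\ell_i(u')]-\mathsf E[w\ell_i(u)]\ge\mathsf E[g(u'-u)]\ge\bar g(\mu'-\mu)-\tau(r'-r)+\alpha(\sigma'-\sigma).
$$

Taking $v'=v$ completes Part 1. Taking general $v'$ shows that $\varphi_i$ is convex, with subgradient $(\bar g,-\tau,\alpha)$ at $v$.

For Part 2, the bounds $0\le w\ell_i''\le L$ give $(g-g')^2\le L(g-g')(u-u')$ pointwise. Since $\mathsf E[\eta\eta']\le1$,

$$
\mathsf E[(g-g')(u-u')]\le(\bar g-\bar g')(\mu-\mu')-(\tau-\tau')(r-r')+(\alpha-\alpha')(\sigma-\sigma').
$$

The vector $(\bar g-\bar g',\tau-\tau',\alpha-\alpha')$ has norm at most $\|g-g'\|_2$. Part 2 follows by Cauchy–Schwarz.

The subgradient is therefore $L$-Lipschitz, so it is the gradient. Replacing $Z$ by $-Z$ shows that $\varphi_i$ is even in $\sigma$. Thus $\alpha=0$ at $\sigma=0$, and convexity and the Lipschitz bound give $0\le\alpha\le L\sigma$. ∎

**Lemma A.2.** For any $c_i\in\mathbb R$ and $s_i,q_i\ge0$, the variables $g_i$ in (7) and $u_i=c_i+s_iZ-q_ig_i$ solve the site problem at

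$$
\mu_i=c_i-q_i\bar g_i,\qquad r_i=q_i\tau_i,\qquad \sigma_i=s_i(1-q_i\theta_i). \tag{9}
$$

Moreover, $\alpha_i=d_i\sigma_i$, $0\le d_i\le L$ and $(1+d_iq_i)(1-q_i\theta_i)=1$.

*Proof.* Gaussian integration by parts gives $\alpha_i=s_i\theta_i$. Hence $u_i=\mu_i+\sigma_iZ+r_i\eta_i$ with $\eta_i=-\Pi g_i/\tau_i$, where $\eta_i=0$ if $\tau_i=0$. Also $g_i=w\ell_i'(u_i)$ by (6), so Lemma A.1 applies.

With $k=w\ell_i''(u_i)\in[0,L]$, we have $\theta_i=\mathsf E\frac{k}{1+q_ik}$ and $1-q_i\theta_i=\mathsf E\frac1{1+q_ik}$. This gives $0\le d_i\le L$. The two identities follow from the definition of $d_i$. ∎

### A.1 Proof of Parts 1 and 2

For $y=(y_0,\dots,y_n)$, let $y_{\rm off}$ collect the entries with index other than $0$ and $i$. Define $\Phi_i(y)=\varphi_i(y_0,y_i,\|y_{\rm off}\|)$ on $\{y_i\ge0\}$. This function is convex, because $\varphi_i$ is convex and nondecreasing in $\sigma\ge0$.

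Write $y_{\rm off}=\sigma e$ with $\|e\|=1$. The gradient of $\Phi_i$ has blocks $\bar g$, $-\tau$ and $\alpha e$. We have

$$
\|\alpha e-\alpha'e'\|^2=(\alpha-\alpha')^2+\alpha\alpha'\|e-e'\|^2,
$$

and the same identity holds with $\sigma$ in place of $\alpha$. Since $\alpha\alpha'\le L^2\sigma\sigma'$, Lemma A.1 shows that $\nabla\Phi_i$ is $L$-Lipschitz.

Part 1 follows from $F(\Theta)=\frac\lambda2\|\Theta\|_F^2+\sum_i\Phi_i(\Theta^\top x_i)$. Part 2 is the standard contraction of projected gradient descent for a smooth, strongly convex function on a closed convex set (Bubeck, 2015, proof of Theorem 3.10).

### A.2 Proof of Part 3

Suppose that $\alpha_i=d_i\sigma_i(\Theta)$ for every $i$. Then the columns of $\nabla F(\Theta)$ are

$$
\lambda a_0+X^\top\bar g\qquad\text{and}\qquad H_{/j}a_j-\tau_jx_j\quad(1\le j\le n). \tag{10}
$$

Given a solution of (8), put $a_0=-X^\top\bar g/\lambda$ and $a_j=\tau_jH_{/j}^{-1}x_j$. By (8), the arguments of $\varphi_i$ in (4) equal (9). Thus $\Theta$ is feasible, and Lemma A.2 and (10) give $\nabla F(\Theta)=0$.

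Conversely, suppose that $\sigma_i=\sigma_i(\hat\Theta)>0$ for all $i$, so that $x_i\ne0$. Using the site variables at $\hat\Theta$, set $d_i=\alpha_i/\sigma_i$ and $q_i=x_i^\top H_{/i}^{-1}x_i>0$. The optimality conditions are

$$
\lambda\hat m=-X^\top\bar g,\qquad H_{/j}\hat a_j=(\tau_j+t_j)x_j,\qquad t_j\ge0,\qquad t_jr_j=0.
$$

Since $r_j=(\tau_j+t_j)q_j$, they force $t_j=0$ and $r_j=q_j\tau_j$. It follows that $u_i+q_ig_i=c_i+s_iZ$, where $c_i=\mu_i+q_i\bar g_i$ and $s_i=\sigma_i+q_i\alpha_i>0$. Hence $g_i=\gamma_i(s_iZ,w)$ and $\theta_i=\alpha_i/s_i$, so $d_i$ agrees with (7). Equations (8) now hold.

Finally, every solution of (8) gives the same $\hat\Theta$, and hence the same $g_i$ by Lemma A.1. These determine $d_i$, $q_i$, $c_i$ and $s_i$ through the formulas above. ∎

## Appendix B. Proofs of Theorem 2.2 and Corollary 2.3

We build a feasible point of (4) from the true retraining distribution and show that $\nabla F$ is small there.

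Put $\varepsilon=n^{-1/2}$ and $\delta=\beta-m$. Let $G$ be the inverse Hessian of (1) at $\beta$, and let $\bar G=\langle G\rangle$. Then $\Lambda^{-1}I\preceq G\preceq\lambda^{-1}I$. Variances and covariances with subscript $\mathbf w$ are taken under $\langle\cdot\rangle$.

Lemma C.3 gives $\|X\|=\tilde O(1)$. By strong convexity,

$$
\|\beta\|\le\lambda^{-1}\Big\|\sum_iw_i\ell_i'(0)x_i\Big\|=\tilde O(\sqrt n).
$$

Every statement about the full problem also applies to the problem without observation $i$, by setting $\ell_i=0$.

### B.1 Three leave-one-out lemmas

The first lemma is a version of the Newton-step approximation of El Karoui et al. (2013), Rahnama Rad and Maleki (2020) and Zou et al. (2025). We prove it under our assumptions.

**Lemma B.1.** Let $h_i=G_{/i}x_i$ and $Q_i=x_i^\top h_i$. Let $\Gamma_i$ solve $\Gamma_i=w_i\ell_i'(x_i^\top\beta_{/i}-Q_i\Gamma_i)$. Then $\Gamma_i=\tilde O(1)$, $x_l^\top h_i=\tilde O(\varepsilon)$ for $l\ne i$, and

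$$
\beta=\beta_{/i}-\Gamma_ih_i+\tilde O(\varepsilon),\qquad \big(1+Q_iw_i\ell_i''(x_i^\top\beta)\big)Gx_i=h_i+\tilde O(\varepsilon).
$$

*Proof.* The vectors $\beta_{/i}$ and $G_{/i}x_l$ are independent of $x_i$. Lemma C.3 therefore gives $x_i^\top\beta_{/i}=\tilde O(1)$ and $x_l^\top h_i=\tilde O(\varepsilon)$. Since $\ell_i'$ is nondecreasing, $|\Gamma_i|\le w_i|\ell_i'(x_i^\top\beta_{/i})|=\tilde O(1)$.

Evaluate the gradient of (1) at $\beta_{/i}-\Gamma_ih_i$. The $i$th loss contributes $\Gamma_ix_i$. By Taylor expansion at $\beta_{/i}$, the other terms contribute $-\Gamma_ix_i+X^\top t$, where $t_i=0$ and $t_l=\tilde O(\varepsilon^2)$ for $l\ne i$. The gradient is thus $\tilde O(\varepsilon)$, and strong convexity gives the first expansion.

In particular, $x_l^\top(\beta-\beta_{/i})=\tilde O(\varepsilon)$ for $l\ne i$. Hence

$$
G^{-1}=G_{/i}^{-1}+w_i\ell_i''(x_i^\top\beta)x_ix_i^\top+\sum_{l\ne i}t_l'\,x_lx_l^\top,\qquad t_l'=\tilde O(\varepsilon).
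$$

Apply both sides to $h_i$. The last sum becomes $X^\top$ times a vector with entries $\tilde O(\varepsilon^2)$, which is $\tilde O(\varepsilon)$. Multiplying by $G$ gives the second expansion. ∎

Let $\mathbf w^j$ be $\mathbf w$ with $w_j$ replaced by an independent copy. Let $J$ be the matrix with columns $J_j=\beta(\mathbf w)-\beta(\mathbf w^j)$.

**Lemma B.2.** The quantities

$$
\|J\|,\qquad\|\Sigma\|,\qquad\sup_{\|T\|_F\le1}\operatorname{Var}_{\mathbf w}(\delta^\top T\delta),\qquad\sup_{\|T\|_F\le1}\operatorname{Var}_{\mathbf w}(\operatorname{tr}TG)
$$

are all $\tilde O(1)$. For deterministic $T$, we also have $\operatorname{tr}T(G-\bar G)=\tilde O(\|T\|_F)$.

*Proof.* The weight vectors $\mathbf w$ and $\mathbf w^j$ share $\beta_{/j}$ and $h_j$. Lemma B.1 therefore gives $J_j=k_jGx_j+\tilde O(\varepsilon)$, with scalars $k_j=\tilde O(1)$. So $J=GX^\top\operatorname{diag}(k)$ up to a matrix of Frobenius norm $\tilde O(1)$, and $\|J\|=\tilde O(1)$. The same lemma gives

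$$
x_l^\top J_j=\tilde O(\varepsilon),\qquad x_l^\top Gx_j=\tilde O(\varepsilon)\qquad(l\ne j). \tag{11}
$$

*Linear forms.* Apply Lemma C.2 conditionally on the data. For every unit vector $v$, it gives $\langle(v^\top\delta)^4\rangle\le C\langle\|J\|^4\rangle$, where the average includes the independent copies. This bounds $\|\Sigma\|$. By Minkowski's inequality over the rows of $T$, it also gives $\sup_{\|T\|_F\le1}\langle\|T\delta\|^4\rangle=\tilde O(1)$.

*Quadratic forms.* We may assume that $T$ is symmetric, with $\|T\|_F\le1$. Replacing $w_j$ changes $\delta^\top T\delta$ by $2\delta^\top TJ_j-J_j^\top TJ_j$. The squares of these changes sum to at most $8\|J\|^2\|T\delta\|^2+2\|J\|^4$. Lemma C.2 and Cauchy–Schwarz give the third bound.

*The inverse Hessian.* Let $G^j=G(\mathbf w^j)$. Let $N_{lj}$ be the value of $w_l\ell_l''(x_l^\top\beta)$ at $\mathbf w$ minus its value at $\mathbf w^j$. Then $N_{jj}=\tilde O(1)$. For $l\ne j$, (11) gives

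$$
N_{lj}=w_l\ell_l'''(x_l^\top\beta)(XJ)_{lj}+\tilde O(\varepsilon^2)=\tilde O(\varepsilon).
$$

Thus the off-diagonal part $N^\circ$ of $N$ has operator norm $\tilde O(1)$. The resolvent identity gives

$$
\operatorname{tr}T(G^j-G)=\sum_lN_{lj}\,x_l^\top G^jTGx_l,\qquad (G^j-G)x_l=G^jX^\top\big(N_{kj}\,x_k^\top Gx_l\big)_{k\le n}.
$$

For $l\ne j$, the second expression is $\tilde O(\varepsilon)$. Indeed, the entry $k=j$ is controlled by (11), and the other entries have total norm at most $\tilde O(\varepsilon)\|XGx_l\|$. With $f_l=x_l^\top GTGx_l$, we obtain

$$
|\operatorname{tr}T(G^j-G)|\le|(N^{\circ\top}f)_j|+\tilde O(1)\|TGx_j\|+\tilde O(\varepsilon^2)\sum_l\|TGx_l\|.
$$

Both $\|f\|^2$ and $\sum_l\|TGx_l\|^2$ are at most $\tilde O(1)\|T\|_F^2$. None of the $\tilde O$ factors depends on $T$. Hence the squared changes sum to at most $\tilde O(1)\|T\|_F^2$, and Lemma C.2 proves the last two claims. ∎

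The next lemma says that the retraining distribution looks Gaussian along a fresh feature vector. Qualitative results of this kind are due to Diaconis and Freedman (1984) and Hall and Li (1993). The use of variances of quadratic forms to bound a derivative in Frobenius norm follows Bobkov et al. (2020).

Call a function $\psi$ *admissible* if $|\psi^{(j)}(z)|\le Y(1+z^2)$ for $0\le j\le4$, with $Y=\tilde O(1)$. It may depend on the data, on the vector $x$ below, and on any further variables that are independent of the weights being averaged.

**Lemma B.3.** Let $x$ satisfy Assumption B2 and be independent of the data and the weights. Put $z=x^\top\delta$ and $s^2=x^\top\Sigma x$. For admissible $\psi$, each of

$$
R(\psi):=\langle\delta\,\psi(z)\rangle-\Sigma x\langle\psi'(z)\rangle,\qquad S(\psi):=\langle(G-\bar G)x\,\psi(z)\rangle,\qquad \langle\psi(z)\rangle-\mathsf E\psi(sZ)
$$

is $\tilde O(\varepsilon)$.

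*Proof.* *Step 1: deterministic $\psi$.* Assume that $|\psi^{(j)}(z)|\le(1+z^2)^2$ for $j\le2$. Since $z=\tilde O(1)$, we have $\psi^{(j)}(z)=\tilde O(1)$. The Jacobians of $R$ and $S$ with respect to $x$ are

$$
\nabla R=\langle(\delta\delta^\top-\Sigma)\psi'\rangle-\Sigma x\langle\delta\psi''\rangle^\top,\qquad \nabla S=\langle(G-\bar G)\psi\rangle+\langle(G-\bar G)x\,\psi'\,\delta^\top\rangle .
$$

In each formula, the first term has Frobenius norm $\tilde O(1)$, by duality, Cauchy–Schwarz and Lemma B.2. So does the second, because $\|\langle V\delta^\top\rangle\|_F^2\le\|\Sigma\|\langle\|V\|^2\rangle$ for any random vector or scalar $V$. By Lemma C.1, $R$ and $S$ are within $\tilde O(\varepsilon)$ of their expectations over $x$.

It remains to bound these expectations. For a scalar function $U$ of $x$, Lemma C.3 gives

$$
\|\mathbb E_x[xU]\|\le C\varepsilon\,(\mathbb E_xU^2)^{1/2}. \tag{12}
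$$

After exchanging averages, this bounds $\mathbb E_xS$ and $\Sigma\,\mathbb E_x[x\langle\psi'\rangle]$ by $\tilde O(\varepsilon)$.

The remaining term is $\operatorname{Cov}_{\mathbf w}(\delta,K(\delta))$, where $K(\delta)=\mathbb E_x\psi(x^\top\delta)$. By (12), $\nabla K(\delta)=\tilde O(\varepsilon)$. Since $x^\top J_j=\tilde O(\varepsilon)$, Taylor expansion gives

$$
K(\delta)-K(\delta-J_j)=\nabla K(\delta)^\top J_j+\tilde O(\varepsilon^2).
$$

The squares of these differences sum to $\tilde O(\varepsilon^2)$. Lemma C.2 gives $\operatorname{Var}_{\mathbf w}K(\delta)=\tilde O(\varepsilon^2)$. As $\|\Sigma\|=\tilde O(1)$, the covariance is $\tilde O(\varepsilon)$.

*Step 2: random $\psi$.* Let $\psi_t(z)=(1+z^2)^2e^{\mathrm itz}$. Step 1 gives $R(\psi_t)=(1+t^2)\tilde O(\varepsilon)$, uniformly in $t$.

The function $\psi(z)/(1+z^2)^2$ has Sobolev $H^3$ norm at most $CY$. By Fourier inversion, $\psi=\int k(t)\psi_t\,dt$ with $\int|k(t)|^2(1+t^2)^3dt\le CY^2$. Hence

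$$
\|R(\psi)\|\le CY\Big(\int(1+t^2)^{-3}\|R(\psi_t)\|^2\,dt\Big)^{1/2}=\tilde O(\varepsilon),
$$

by Cauchy–Schwarz and Minkowski's inequality. The same argument applies to $S$. This step uses only three derivatives of $\psi$.

*Step 3: Gaussian comparison.* The function $f(z)=\int_0^1\mathsf E\psi'(tz+\sqrt{1-t^2}\,sZ)\,dt$ solves Stein's equation $zf-s^2f'=\psi-\mathsf E\psi(sZ)$. It satisfies the admissibility bounds up to its third derivative. By Step 2, $\langle\psi(z)\rangle-\mathsf E\psi(sZ)=x^\top R(f)=\tilde O(\varepsilon)$. ∎

### B.2 An approximately stationary point

For each $i$, define the true leave-one-out parameters

$$
c_i=x_i^\top m_{/i},\qquad s_i^2=x_i^\top\Sigma_{/i}x_i,\qquad e_i=\bar G_{/i}x_i,\qquad q_i=x_i^\top e_i .
$$

They are all $\tilde O(1)$. From now on, $\gamma_i,g_i,\bar g_i,\tau_i,\theta_i,d_i,H$ and $u_i,\eta_i,\mu_i,r_i,\sigma_i$ are obtained from these parameters through (6), (7) and Lemma A.2. Our candidate is

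$$
\Theta^\circ=(m,A^\circ),\qquad a_i^\circ=\tau_ie_i .
$$

It is feasible, since $x_i^\top a_i^\circ=r_i\ge0$.

**Step 1: expansions at one observation.** Let $M_i=\mathbb Ex_ix_i^\top$, so that $\|M_i\|_F=O(\varepsilon)$. Lemma C.1, applied in $x_i$, and Lemma B.2 give

$$
Q_i-q_i=\operatorname{tr}M_i(G_{/i}-\bar G_{/i})+\tilde O(\varepsilon)=\tilde O(\varepsilon).
$$

Put $z_i=x_i^\top(\beta_{/i}-m_{/i})$. Below, $\gamma_i$ and $\gamma_i'=\partial_z\gamma_i$ are evaluated at $(z_i,w_i)$. The solution of (6) satisfies $|\partial_q\gamma|\le L|\gamma|$, so $\Gamma_i=\gamma_i+\tilde O(\varepsilon)$. Writing $\simeq$ for equality up to $\tilde O(\varepsilon)$, Lemma B.1 becomes

$$
\begin{gathered}
\beta-\beta_{/i}\simeq-\gamma_ih_i,\qquad x_i^\top\beta\simeq c_i+z_i-q_i\gamma_i,\qquad w_i\ell_i'(x_i^\top\beta)\simeq\gamma_i,\\
Gx_i\simeq(1-q_i\gamma_i')h_i,\qquad w_i\ell_i''(x_i^\top\beta)\,Gx_i\simeq\gamma_i'h_i .
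\end{gathered} \tag{13}
$$

Apply Lemma B.3 to the problem without observation $i$, with $x=x_i$ and $w_i$ held fixed. Then average over $w_i$. For $\psi(z,w)$ admissible in $z$, this gives

$$
\langle\psi\rangle\simeq\mathsf E\psi(s_iZ,w),\qquad \langle h_i\psi\rangle\simeq e_i\,\mathsf E\psi(s_iZ,w),\qquad \operatorname{Cov}_{\mathbf w}(\beta_{/i},\psi)\simeq\Sigma_{/i}x_i\langle\partial_z\psi\rangle. \tag{14}
$$

Inside $\langle\cdot\rangle$ and $\operatorname{Cov}_{\mathbf w}$, the argument of $\psi$ is $(z_i,w_i)$.

By Assumptions A1 and A2 and implicit differentiation, $|\gamma_i(z,w)|\le\tilde O(1)(1+|z|)$, and the first five $z$-derivatives of $\gamma_i$ are uniformly $\tilde O(1)$. So $\partial_z\gamma_i$ is admissible. So is every polynomial of degree at most two in $(z,\gamma_i)$ with coefficients $\tilde O(1)$.

**Step 2: the mean.** From (13) and (14),

$$
x_i^\top m\simeq\mu_i,\qquad x_i^\top\Sigma x_i\simeq r_i^2+\sigma_i^2,\qquad \langle w_i\ell_i'(x_i^\top\beta)\rangle\simeq\bar g_i. \tag{15}
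$$

Averaging the optimality condition of (1) therefore gives

$$
\lambda m+X^\top\bar g=\tilde O(1). \tag{16}
$$

**Step 3: the inverse Hessian.** Again by (13) and (14),

$$
\bar Gx_i\simeq(1-q_i\theta_i)e_i,\qquad \langle w_i\ell_i''(x_i^\top\beta)Gx_i\rangle\simeq\theta_ie_i\simeq d_i\bar Gx_i. \tag{17}
$$

Average the identity $I=\lambda G+\sum_iw_i\ell_i''(x_i^\top\beta)Gx_ix_i^\top$. We get $I=\bar GH+\sum_if_ix_i^\top$ with $f_i=\tilde O(\varepsilon)$. Since $\|X\|=\tilde O(1)$, it follows that $\|H\bar G-I\|_F=\tilde O(1)$.

By (17) and Lemma A.2, $e_i\simeq(1+d_iq_i)\bar Gx_i$. Hence $(e_1,\dots,e_n)$ and $A^\circ$ have operator norm $\tilde O(1)$, and

$$
\sum_j\|H_{/j}e_j-x_j\|^2=\sum_j\|He_j-(1+d_jq_j)x_j\|^2=\tilde O(1). \tag{18}
$$

**Step 4: the covariance.** Put $\xi_i=w_i\ell_i'(x_i^\top\beta)-d_ix_i^\top\beta$. The optimality condition of (1) reads $H\beta=-X^\top\xi$.

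Let $\zeta_i(z,w)=\gamma_i(z,w)-\bar g_i-\theta_iz$. By (13) and the identity $d_i=(1+d_iq_i)\theta_i$,

$$
\xi_i\simeq(1+d_iq_i)\,\zeta_i(z_i,w_i)+(\text{a term that does not depend on }\mathbf w).
$$

We have $\zeta_i(s_iZ,w)=\Pi g_i$. Thus the $\mathsf E$-averages of $\zeta_i$, $\partial_z\zeta_i$ and $\gamma_i\zeta_i$ at $(s_iZ,w)$ are $0$, $0$ and $\tau_i^2$. By (13) and (14),

$$
\operatorname{Cov}_{\mathbf w}(\beta,\zeta_i)\simeq\operatorname{Cov}_{\mathbf w}(\beta_{/i},\zeta_i)-\operatorname{Cov}_{\mathbf w}(\gamma_ih_i,\zeta_i)\simeq-\tau_i^2e_i .
$$

A scalar error $\tilde O(\varepsilon)$ has covariance $\tilde O(\varepsilon)$ with $\beta$, because $\|\Sigma\|=\tilde O(1)$. Hence $\operatorname{Cov}_{\mathbf w}(\beta,\xi_i)\simeq-(1+d_iq_i)\tau_i^2e_i$. Up to errors of Frobenius norm $\tilde O(1)$, we obtain

$$
\Sigma H=-\sum_i\operatorname{Cov}_{\mathbf w}(\beta,\xi_i)x_i^\top\approx\sum_i\tau_i^2e_i\,(1+d_iq_i)x_i^\top\approx\sum_i\tau_i^2e_ie_i^\top H .
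$$

The last step uses (18) and the operator-norm bound on $(e_1,\dots,e_n)$. Since $H\succeq\lambda I$,

$$
\|\Sigma-A^\circ A^{\circ\top}\|_F=\tilde O(1). \tag{19}
$$

Put $\sigma_i^\circ=\sigma_i(\Theta^\circ)$, so that $(\sigma_i^\circ)^2=x_i^\top A^\circ A^{\circ\top}x_i-r_i^2$. By (15) and (19), the numbers $D_i=(\sigma_i^\circ)^2-\sigma_i^2$ satisfy $\sum_iD_i^2=\tilde O(1)$. Moreover,

$$
(\sigma_i^\circ-\sigma_i)^2\le\min\{D_i^2/\sigma_i^2,\ |D_i|\},\qquad \sigma_i\ge\varsigma/(1+Lq_i).
$$

Summing over $i$, with Cauchy–Schwarz for the second alternative, gives

$$
\sum_i(\sigma_i^\circ-\sigma_i)^2=\tilde O(\rho^2). \tag{20}
$$

**Step 5: stability.** Let $y^i=\Theta^{\circ\top}x_i$. Form $\tilde y^i$ by replacing the entry of index $0$ with $\mu_i$, and by rescaling $y^i_{\rm off}$ to have norm $\sigma_i$. If $y^i_{\rm off}=0$, use any direction. By (15) and (20), $\sum_i\|y^i-\tilde y^i\|^2=\tilde O(\rho^2)$.

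By Lemma A.2, $\nabla\Phi_i(\tilde y^i)$ has blocks $(\bar g_i,-\tau_i,d_i\tilde y^i_{\rm off})$. Hence $\nabla\Phi_i(y^i)$ is within $2L\|y^i-\tilde y^i\|$ of $(\bar g_i,-\tau_i,d_iy^i_{\rm off})$. Up to Frobenius norm $\tilde O(\rho)$, the columns of $\nabla F(\Theta^\circ)$ are therefore

$$
\lambda m+X^\top\bar g\qquad\text{and}\qquad\tau_j(H_{/j}e_j-x_j)\quad(1\le j\le n).
$$

By (16) and (18), $\|\nabla F(\Theta^\circ)\|_F=\tilde O(\rho)$. Strong convexity on the feasible set gives

$$
\|\hat\Theta-\Theta^\circ\|_F\le\lambda^{-1}\|\nabla F(\Theta^\circ)\|_F=\tilde O(\rho). \tag{21}
$$

Let $\Delta_i$ be the distance between $(\mu_i,r_i,\sigma_i)$ and the arguments of $\varphi_i$ at $\hat\Theta$. Lemma A.1 gives $\|\hat g_i-g_i\|_2\le L\Delta_i$. Also $\tau_i(\hat\eta_i-\eta_i)=(\tau_i-\hat\tau_i)\hat\eta_i-\Pi(\hat g_i-g_i)$. Together with (15), (20) and (21), this yields

$$
\sum_i\Delta_i^2=\tilde O(\rho^2),\qquad \tau_i\|\hat\eta_i-\eta_i\|_2\le2L\Delta_i . \tag{22}
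$$

### B.3 Proof of Part 1

The bound on $\hat m$ is contained in (21). For the covariance, combine (19) and (21) with

$$
\|\hat A\hat A^\top-A^\circ A^{\circ\top}\|_F\le2\|A^\circ\|\,\|\hat A-A^\circ\|_F+\|\hat A-A^\circ\|_F^2 .
$$

### B.4 Proof of Part 2

Since $\beta_{/i}$ does not depend on $w_i$, we have $\nu b_i=\langle(\beta-\beta_{/i})(w_i-\bar w)/\nu\rangle$. Use (13), apply Lemma B.3 with $w_i$ held fixed, and bound the error by Cauchy–Schwarz in $w_i$. With $\chi=(w-\bar w)/\nu$, this gives

$$
\nu b_i\simeq-e_i\,\mathsf E[g_i\chi]=a_i^\circ\,\mathsf E[\eta_i\chi]. \tag{23}
$$

The equality holds because $\chi=\Pi\chi$. The constants do not depend on $\nu$, since $\|\chi\|_2=1$.

By (5), $\nu\hat b_i=\hat a_i\mathsf E[\hat\eta_i\chi]$. Therefore

$$
\nu\|\hat b_i-b_i\|\le\|\hat a_i-a_i^\circ\|+\|e_i\|\,\tau_i\|\hat\eta_i-\eta_i\|_2+\tilde O(\varepsilon).
$$

Square, sum over $i$, and use (21) and (22).

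### B.5 Proof of Part 3

By (13) and (14), $\langle\psi(x_i^\top\beta,w_i)\rangle\simeq\mathsf E\psi(u_i,w)$. Since $r_i=q_i\tau_i$, (22) gives $\|\hat u_i-u_i\|_2\le(1+2Lq_i)\Delta_i$. The claim follows because $\psi$ is $1$-Lipschitz in $u$.

### B.6 Proof of Part 4

We work on an event where all the $\tilde O$ bounds hold with polylogarithmic factors, and where $\|m\|^2\ge n/C_0$. We may assume that $n$ is large.

By (16), $\|\bar g\|^2\ge n/\mathrm{PolyLog}(n)$. On $\{w=0\}$ we have $\Pi g_i=-\bar g_i-\alpha_iZ$, so $\tau_i^2\ge\bar g_i^2/C_0$. Lemma C.1 gives $\|x_i\|^2\ge C_0^{-2}-\tilde O(\varepsilon)$, and $\|e_i\|\ge\|x_i\|/\Lambda$. Hence $\|A^\circ\|_F^2\ge n/\mathrm{PolyLog}(n)$.

By (19), $\operatorname{tr}\Sigma=\|A^\circ\|_F^2+\tilde O(\sqrt n)\ge n/\mathrm{PolyLog}(n)$. The bound on $\|\Sigma\|_F\ge\operatorname{tr}\Sigma/\sqrt p$ follows.

Since $\beta-\beta_{/i}=\tilde O(1)$, we have $\operatorname{tr}\Sigma_{/i}=\operatorname{tr}\Sigma+\tilde O(\sqrt n)$. Lemma C.1, applied in $x_i$, gives

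$$
s_i^2\simeq\operatorname{tr}(\Sigma_{/i}M_i)\ge\frac{\operatorname{tr}\Sigma_{/i}}{C_0n}.
$$

Thus $\varsigma\ge1/\mathrm{PolyLog}(n)$, which bounds $\rho$.

For Bernoulli($\pi$) weights, $\mathsf E[g_i\chi]=(1-\pi)\bar g_i/\nu$, and $(1-\pi)/\nu\ge2/C_0$. The bound on $\nu\|B\|_F$ follows from (23). ∎

### B.7 Proof of Corollary 2.3

For any matrix $T$ independent of $x_0$, Lemma C.3 gives $\|T^\top x_0\|=\tilde O(\varepsilon\|T\|_F)$. By (19), (21) and Part 2 of Theorem 2.2, each of

$$
x_0^\top(\hat m-m),\qquad \|\hat A^\top x_0\|^2-x_0^\top\Sigma x_0,\qquad \nu\|(\hat B-B)^\top x_0\| \tag{24}
$$

is $\tilde O(\rho\varepsilon)$.

For Part 1, Lemma B.3 gives $\langle\psi(x_0^\top\beta)\rangle\simeq\mathsf E\psi(c+sZ)$, with $c=x_0^\top m$ and $s^2=x_0^\top\Sigma x_0$. This expectation is $1$-Lipschitz in $c$ and $\frac12$-Lipschitz in $s^2$. Now use (24).

For Part 2, the variables $1$ and $(w_i-\bar w)/\nu$ are orthonormal. The best linear datamodel therefore has mean squared error $x_0^\top\Sigma x_0-\nu^2\|B^\top x_0\|^2$. Ours exceeds this by $(x_0^\top(\hat m-m))^2+\nu^2\|(\hat B-B)^\top x_0\|^2$. The claims follow from (24), from $\nu^2\|B^\top x_0\|^2\le x_0^\top\Sigma x_0=\tilde O(1)$, and from $\nu\hat b_i=\kappa_i\hat a_i$.

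For Part 3, $x_0^\top b_i(\pi)$ is the expected marginal contribution of $i$ to a Bernoulli($\pi$) coalition. The formula of Owen (1972) states that the Shapley value is its integral over $\pi\in[0,1]$. Since $\rho\le n^{1/4}$, (24) gives

$$
\|(\hat B(\pi)-B(\pi))^\top x_0\|=\tilde O\big(n^{-1/4}(\pi(1-\pi))^{-1/2}\big),
$$

with constants uniform in $\pi$. The right-hand side is integrable in $\pi$, and Minkowski's inequality finishes the proof. ∎

## Appendix C. Auxiliary lemmata

**Lemma C.1.** Let $x$ satisfy Assumption B2, and let $V$ be a locally Lipschitz vector-valued function. For $k\ge2$,

$$
\big(\mathbb E\|V(x)-\mathbb EV(x)\|^k\big)^{1/k}\le Ck\,n^{-1/2}\big(\mathbb E\|\nabla V(x)\|_F^k\big)^{1/k}.
$$

*Proof.* The scalar case is the standard $L^k$ form of the Poincaré inequality (see Milman, 2009). Apply it to $f=\|V-\mathbb EV\|$. Then bound $\mathbb Ef$ by applying the Poincaré inequality to each coordinate of $V$. ∎

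**Lemma C.2** (Boucheron et al., 2005, Theorem 2). Let $f$ be a function of independent random variables. Let $f^j$ be its value after the $j$th variable is replaced by an independent copy. For $k\ge2$,

$$
\|f-\mathbb Ef\|_{L^k}\le C\sqrt k\,\Big\|\Big(\sum_j(f-f^j)^2\Big)^{1/2}\Big\|_{L^k}.
$$

**Lemma C.3.** Under Assumptions B1 and B2, $\|\mathbb Ex_ix_i^\top\|\le2C_0/n$. For any matrix $T$ independent of $x_i$, we have $\|T^\top x_i\|=\tilde O(n^{-1/2}\|T\|_F)$. Moreover, $\|X\|=\tilde O(1)$.

*Proof.* The first claim is Assumption B2 applied to linear functions. The second follows from Lemma C.1 and the bound on $\mathbb Ex_i$. Taking $T=I$ gives $\|x_i\|=\tilde O(1)$.

For the third claim, we use Theorem A.1 of Chen et al. (2012). It states that independent positive semidefinite $p\times p$ matrices $P_i$ satisfy

$$
\Big(\mathbb E\Big\|\sum_iP_i\Big\|^k\Big)^{1/k}\le C\Big\|\sum_i\mathbb EP_i\Big\|+C(k+\log p)\Big(\mathbb E\max_i\|P_i\|^k\Big)^{1/k}.
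$$

Take $P_i=x_ix_i^\top$. ∎
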